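\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\J}{\mathcal J}
\newcommand{\pJ}{\hat{\mathcal J}}
\newcommand{\pS}{\hat{\mathcal S}}
\newcommand{\rS}{\tilde{\mathcal S}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\Repair}{\textsc{Repair}}
\newcommand{\Certify}{\textsc{Certify}}
\newcommand{\Leap}{\textsc{Leap}}
\title{Optimal Robustness for Learning-Augmented\\ Online Packet Scheduling with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network switch must decide at each step which packet to send, and it may have an unreliable forecast of its traffic. Liang, Stein and Wei gave an algorithm that is optimal when the forecast is correct and about $3.618$-competitive otherwise, and showed that the second ratio cannot be below $2$. We close this gap with a $1$-consistent, $2$-robust algorithm. More generally, for every tolerance $\rho\ge1$ our algorithm is $\eta$-competitive when the prediction error $\eta$ is at most $\rho$, and is always $\min\{\rho+1,3\}$-competitive. The previous bound was about $\rho+2.618$. We also prove that the optimal robustness of a deterministic $(1+\alpha)$-consistent algorithm is exactly $2/(1+\alpha)$ for $0\le\alpha\le1/200$.
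\end{abstract}

\section{Introduction}
A congested switch cannot forward all of its traffic in time. Packets differ in importance, and many are useless if they arrive late. Online packet scheduling with deadlines models this situation. Packets with weights and deadlines arrive over time, one can be sent per step, and the aim is to send as much weight as possible.

Without information about the future, the best deterministic competitive ratio is the golden ratio $\phi\approx1.618$~\cite{VCJS}. Traffic can often be forecast, however. An algorithm that uses a forecast should be close to optimal when the forecast is right (\emph{consistency}) and should keep a good ratio when it is wrong (\emph{robustness}).

Liang, Stein and Wei~\cite{LSW} introduced predictions to this problem. Their algorithm LAP takes a tolerance $\rho\ge1$ and a $\gamma$-competitive online algorithm. Their main theorem bounds its ratio by the prediction error $\eta$ if $\eta\le\rho$, and by $\rho+\gamma+1$ otherwise. With $\rho=1$ and $\gamma=\phi$ this gives robustness $2+\phi$, against their lower bound of $2$. They asked whether this gap can be narrowed, and whether the ratio can be made smooth in $\eta$ over its whole range. We know of no later improvement, and we answer both questions.

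\subsection{Our results}
\noindent\textbf{Optimal consistency and optimal robustness.} We give a deterministic algorithm that is $1$-consistent and $2$-robust (Theorem~\ref{thm:main} with $\rho=1$). This matches the lower bound of~\cite{LSW}.

\smallskip\noindent\textbf{Dependence on the prediction error.} For every $\rho\ge1$, the algorithm is $\eta$-competitive when $\eta\le\rho$ and is $\min\{\rho+1,3\}$-robust. The error measure is that of~\cite{LSW}. Taking $\rho=2$ gives the smooth bound $\min\{\eta,3\}$. When the predicted choices are given as a black box, the robustness is optimal for $\rho<1.56$. It is optimal for every $\rho$ among algorithms that, like LAP and ours, earn at least as much as the predicted choices whenever $\eta\le\rho$ (Theorem~\ref{thm:lb}).

\smallskip\noindent\textbf{The exact trade-off near perfect consistency.} For $0<\alpha\le1/200$, a second deterministic algorithm is $(1+\alpha)$-consistent and $2/(1+\alpha)$-robust (Theorem~\ref{thm:trade}). Hence the trade-off lower bound of~\cite{LSW} is exact on this interval. We do not determine the trade-off for larger $\alpha$.

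\subsection{Technical overview}
We keep the outline of LAP, which follows the prediction as long as a test passes. The analysis of LAP treats the fallback as a black box, so it pays separately for jobs that the optimum has already processed and the algorithm still holds. We use a fallback that pays for these jobs within its own ratio of $2$. The proof uses a potential: the optimum of the released jobs together with a \emph{second copy} of the pending jobs, minus twice the value of the pending jobs. By submodularity, no arrival increases it. The same potential serves as our test. Before testing, we repair the predicted choices so that they become $3$-competitive without losing weight on any prefix.

To go below $2$, we edit an optimal schedule for the prediction offline, so that it can be abandoned safely at any time. Dual prices of the matching linear program measure the margin that each edit creates. The fallback is then a simplified variant of the algorithm of~\cite{VCJS}, with a guarantee that accounts for its initial buffer.

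\subsection{Related works}
\noindent\textbf{Online packet scheduling with deadlines.} The problem is due to Hajek~\cite{Hajek} and Kesselman et al.~\cite{KLMPSS}, who showed that the greedy algorithm is $2$-competitive. Later algorithms use the \emph{plan}, a heaviest feasible set of pending jobs~\cite{JLSS,EW,VCJS}. Englert and Westermann~\cite{EW} score a job by its weight and that of its substitute in the plan. Vesel\'y, Chrobak, Je\.z and Sgall~\cite{VCJS} reach the ratio $\phi$ by also raising weights and shortening deadlines. Our quantity $m_t$ is their $\mathsf{minwt}$ at the current slot. The fallback in Section~\ref{sec:trade} and the form of its potential are adapted from their work. Our use of submodularity is in the spirit of the analysis of greedy allocation in~\cite{LLN}.

\smallskip\noindent\textbf{Learning-augmented algorithms.} Consistency and robustness were formulated in~\cite{LV,PSK}. Trade-offs with black-box advice are known for two-stage and fractional bipartite matching~\cite{JM,CJS}. Hsieh and Liang~\cite{HL} study predictions for FIFO buffers, where packets have no deadlines.

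\section{Preliminaries}
Time consists of slots $0,\dots,T$. A job $j=(r_j,d_j,w_j)$ has weight $w_j\ge0$, is revealed at time $r_j$, and may be processed in one slot of its \emph{window} $[r_j,d_j]$. (Our deadlines are inclusive, so they are one less than those of~\cite{LSW}. Weights need not be distinct.) A schedule processes at most one job per slot. A job is \emph{pending} if it is released, unprocessed and not expired. We write $W(\cdot)$ for total weight, $\J_{\le t}$ for the jobs of the instance $\J$ released by time $t$, and $S^{(\le t)}$ for the jobs that a schedule $S$ processes by time $t$. An idle slot has weight $0$.

\smallskip\noindent\textbf{Predictions and error.} As in~\cite{LSW}, the algorithm receives a predicted instance $\pJ$, and $\pS$ is a sequence of choices that is optimal for $\pJ$. Applying these choices to $\J$ gives a schedule $\pS(\J)$, which we call the \emph{advice}. We use only that the advice is a schedule for $\J$ whose job in slot $t$ is known at time $t$. The error $\eta$ is the least number in $[1,\infty]$ such that
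\begin{equation}\label{eq:eta}
W\big(\OPT(\J_{\le t})^{(\le t)}\big)\le\eta\,W\big(\pS(\J)^{(\le t)}\big)\qquad\text{for all }t.
\end{equation}
Here $\OPT$ denotes an optimal schedule, and our results hold however it is chosen. Taking $t=T$ shows that the advice is $\eta$-competitive.

\smallskip\noindent\textbf{Performance metrics.} An algorithm is $c$-consistent if its ratio is at most $c$ when $\J=\pJ$. It is $R$-robust if its ratio is at most $R$ for all $\J$ and $\pJ$. There are no additive constants.

\smallskip\noindent\textbf{Plans and blocks.} Let $f(X)=W(\OPT(X))$. The schedulable sets form a transversal matroid and $f$ is its weighted rank function, so $f$ is monotone and submodular. For a set $X$ of jobs released by time $t$, let $X^t$ be a set of new copies of them with release time $t$, and put $V_t(X)=f(X^t)$. Call $X$ \emph{$t$-feasible} if all of $X^t$ can be scheduled. Equivalently, for each $b\ge t-1$, at most $b-t+1$ of its jobs have deadline at most $b$. These sets form a matroid $M_t$.

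A \emph{$t$-block ending at $b\ge t$} is a $t$-feasible set of $b-t+1$ jobs with deadlines at most $b$. Let $X[\theta]$ be the jobs of $X$ of weight at least $\theta$, and let $m_t(X)=V_t(X)-V_{t+1}(X)$.

\begin{lemma}\label{lem:block}
(a) $X$ spans a new job with deadline $d\ge t$ in $M_t$ if and only if $X$ contains a $t$-block ending at $d$ or later.
(b) For $b\ge t$, any $b-t+1$ jobs with deadlines in $[t,b]$ include a $t$-block.
(c) $m_t(X)$ is the largest $\theta$ for which $X[\theta]$ contains a $t$-block, and is $0$ if there is none. In particular, $m_t$ is monotone.
\end{lemma}
\begin{proof}
Part (a) is the counting condition, applied to a $t$-feasible subset of $X$ plus the new job. For (b), take the least $b'\ge t$ such that $b'-t+1$ of the jobs have deadline at most $b'$. Those jobs form a block. For (c), a set is $(t+1)$-feasible exactly when it is $t$-feasible together with a new job of deadline $t$. By (a), the rank of a set drops by one from $M_t$ to $M_{t+1}$ if the set contains a $t$-block, and is otherwise unchanged. Now use $V_t(X)=\int_0^\infty\operatorname{rank}_{M_t}(X[\theta])\,d\theta$.
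\end{proof}

For a given algorithm, let $U_t$ be its pending jobs at time $t$, and let $\bar U_t\subseteq U_t$ be those released before $t$. A \emph{plan} is a heaviest $t$-feasible subset of $U_t$. A \emph{plan step} processes an earliest-deadline job $p$ of a plan, and idles if the plan is empty. The rest of the plan is $(t+1)$-feasible, so
\begin{equation}\label{eq:plan}
w_p=V_t(U_t)-V_{t+1}(U_t-p)\ge m_t(U_t).
\end{equation}

\section{Algorithms}
Both algorithms of this section are analyzed with the potential
\[
\Phi_t=f\big(\J_{\le t-1}\uplus(\bar U_t)^t\big)-2V_t(\bar U_t).
\]
Note that $\Phi_0=0$ and $\Phi_{T+1}=f(\J)$.

\begin{lemma}\label{lem:pot}
For every algorithm and every $\tau\le T+1$,
\[
f(\J)\le\Phi_\tau+2\sum_{t=\tau}^T\big(V_t(U_t)-V_{t+1}(\bar U_{t+1})\big).
\]
\end{lemma}
\begin{proof}
Insert the arrivals at time $t$ one by one. Suppose that $j$ joins the pending set $U$, and let $\Delta=V_t(U+j)-V_t(U)$. The argument of $f$ in the potential contains $U^t$ and gains two copies of $j$. By submodularity, each copy raises $f$ by at most $\Delta$. Hence
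$f(\J_{\le t}\uplus(U_t)^t)-2V_t(U_t)\le\Phi_t$.
Replacing $(U_t)^t$ by $(\bar U_{t+1})^{t+1}$ only deletes jobs and shrinks windows. Therefore $\Phi_{t+1}\le\Phi_t+2V_t(U_t)-2V_{t+1}(\bar U_{t+1})$. Sum over $t$.
\end{proof}

\paragraph{Warm up: a smooth, 3-robust algorithm.} The first algorithm overrules the advice only when the advised job is unavailable or is lighter than every job of some block.

\begin{algorithm}[H]
\caption{\Repair}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T$}
\STATE \textbf{if} the advice names a job $j\in U_t$ with $w_j\ge m_t(U_t)$ \textbf{then} process $j$
\STATE \textbf{else} take a plan step
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:repair}
The schedule $\rS$ of \Repair\ satisfies $f(\J)\le3W(\rS)$, and $W(\rS^{(\le\tau)})\ge W(\pS(\J)^{(\le\tau)})$ for every $\tau$.
\end{lemma}
\begin{proof}
Write $m_t=m_t(U_t)$. By \eqref{eq:plan}, \Repair\ earns at least $m_t$ in every slot $t$. Let $N$ be the jobs it never processes. Apply Lemma~\ref{lem:pot} to the instance $N$ and the algorithm that always idles. This gives
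\[
f(N)\le2\sum_tm_t(N\cap U_t)\le2\sum_tm_t\le2W(\rS).
\]
The first claim follows from $f(\J)\le W(\rS)+f(N)$.

Next we show that if a plan step at time $t$ processes $p$, then
\begin{equation}\label{eq:persist}
m_s\ge m_t\qquad\text{for all }s\in[t,d_p].
\end{equation}
Assume $m_t>0$. The plan $\Pi$ has $m_t(\Pi)\ge V_t(U_t)-V_{t+1}(U_t)=m_t$. So $\Pi[m_t]$ contains a $t$-block, say ending at $b$. The deadlines in this block lie in $[d_p,b]$. At time $s\le d_p$, none of its jobs has expired and at least $b-s+1$ are unprocessed. Lemma~\ref{lem:block}(b,c) gives \eqref{eq:persist}.

Fix $\tau$. Slots handled by Line 2 contribute equally to both schedules. Among the other slots up to $\tau$, link $t$ to $s>t$ if the job processed at $t$ is advised at $s$. The links partition these slots into paths $t_0<\dots<t_k$, with $k\ge0$.

If a job is advised at $t_0$, it is still pending, since otherwise a link would enter $t_0$. So the advice earns at most $m_{t_0}$ there. By \eqref{eq:persist}, \Repair\ earns at least $m_{t_k}\ge m_{t_0}$ at $t_k$. Its jobs at $t_0,\dots,t_{k-1}$ are exactly those advised at $t_1,\dots,t_k$. Thus it earns at least as much as the advice on every path.
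\end{proof}

\subsection{Description of the algorithm}
The main algorithm follows \Repair\ as long as the weight earned so far covers the potential. When the next step would break this condition, it changes to plan steps for good. The test needs only the jobs released so far and two maximum-weight matching computations.

\begin{algorithm}[H]
\caption{\Certify, with tolerance $\rho\ge1$}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T$}
\STATE compute the step of \Repair\ at time $t$ and the value $\Phi_{t+1}$ that it would produce
\STATE \textbf{if} $\rho\ge2$ \textbf{or} $\Phi_{t+1}\le(\rho+1)\,W(\rS^{(\le t)})$ \textbf{then} take that step
\STATE \textbf{else} take plan steps in all slots $t,\dots,T$ and \textbf{stop}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}
We prove consistency, then the bound for small errors, and then robustness. In the first two proofs we fix $t$ and write $G=W(\rS^{(\le t)})$, $U=\bar U_{t+1}$ and $V=V_{t+1}(U)$, all for the run of \Repair.

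\begin{lemma}\label{lem:cons}
If the advice is optimal for $\J$, the test never fails. In particular, \Certify\ is $1$-consistent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:repair}, $\rS$ is optimal for $\J$. Let $O$ be an optimal schedule for $\J_{\le t}\uplus U^{t+1}$. Let $P$ be the jobs of $O^{(\le t)}$ that $\rS$ processes after $t$. Then $P\subseteq U$ and $P$ is $(t+1)$-feasible. Running $O^{(\le t)}\setminus P$ up to time $t$ and $\rS$ afterwards is a schedule for $\J$. Optimality of $\rS$ gives
\[
W(O^{(\le t)})\le G+W(P).
\]
After $t$, the schedule $O$ processes some jobs of $\rS^{(\le t)}$, of total weight at most $G$, a set $Q\subseteq U\setminus P$ of original jobs, and a set $Q'$ of copies. By submodularity,
\[
W(Q)+W(Q')-V\le f(U^{t+1}\uplus Q^{t+1})-f(U^{t+1})
\le f(P^{t+1}\uplus Q^{t+1})-f(P^{t+1})\le V-W(P).
\]
The last step uses that $P$ and $Q$ are disjoint subsets of $U$. Adding up, $W(O)\le2G+2V$. That is, $\Phi_{t+1}\le2G$.
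\end{proof}

\begin{lemma}\label{lem:smooth}
If $\eta\le\rho$, the test never fails.
\end{lemma}
\begin{proof}
By \eqref{eq:eta} and Lemma~\ref{lem:repair}, $\OPT(\J_{\le t})$ earns at most $\rho G$ up to time $t$. Each of its later jobs lies in $\rS^{(\le t)}$ or in $U$, so it earns at most $G+V$ afterwards. Hence $\Phi_{t+1}\le f(\J_{\le t})+V-2V\le(\rho+1)G$.
\end{proof}

\begin{lemma}\label{lem:robust}
\Certify\ is $\min\{\rho+1,3\}$-robust.
\end{lemma}
\begin{proof}
For $\rho\ge2$ this is Lemma~\ref{lem:repair}. Otherwise let $\tau$ be the slot in which the test fails, or $T+1$ if there is none. Let $G$ and $F$ be the weights earned before $\tau$ and from $\tau$ on. Either $\tau=0$ or the test passed at $\tau-1$, so $\Phi_\tau\le(\rho+1)G$. Lemma~\ref{lem:pot} and \eqref{eq:plan} give $f(\J)\le(\rho+1)G+2F\le(\rho+1)(G+F)$.
\end{proof}

When the test never fails, the output is $\rS$. Lemmas~\ref{lem:repair}--\ref{lem:robust} therefore give our main result.

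\begin{theorem}\label{thm:main}
For every $\rho\ge1$, \Certify\ is $1$-consistent and has competitive ratio at most
\[
\begin{cases}
\min\{\eta,3\}&\text{if }\eta\le\rho,\\
\min\{\rho+1,3\}&\text{if }\eta>\rho.
\end{cases}
\]
It earns at least $W(\pS(\J))$ whenever $\eta\le\rho$ or $\rho\ge2$. In particular, it is $1$-consistent and $2$-robust for $\rho=1$, and $\min\{\eta,3\}$-competitive for $\rho=2$.
\end{theorem}

\section{Lower bound}
The case $\rho=1$ is optimal by the following result.

\begin{theorem}[{\cite[Proposition 4.1 and Theorem 4.2]{LSW}}]\label{thm:lsw}
For $\alpha\ge0$, every deterministic $(1+\alpha)$-consistent algorithm has robustness at least $2/(1+\alpha)$.
\end{theorem}

The error $\eta$ depends on how the choices $\pS$ act on instances other than $\pJ$, and Theorem~\ref{thm:main} holds for every such rule. Accordingly, the next theorem treats the rule as part of the input.

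\begin{theorem}\label{thm:lb}
Let $\rho>1$.
\begin{enumerate}
\item[(a)] Every algorithm that earns at least $W(\pS(\J))$ whenever $\eta\le\rho$ has robustness at least $\min\{\rho+1,3\}$. This also holds for randomized algorithms and expected weights.
\item[(b)] If $\rho<(\sqrt{17}-1)/2\approx1.56$, every deterministic algorithm that is $\eta$-competitive whenever $\eta\le\rho$ has robustness at least $\rho+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $1\le x<b$ and small $\epsilon>0$, let
\[
\J_1=\{(0,0,\epsilon),(0,1,1)\},\qquad
\J_2=\J_1\cup\{(1,1,x),(1,2,b)\},\qquad
\J_3=\J_2\cup\{(2,2,b)\}.
\]
The prediction is $\J_1$. The choices take the earliest-deadline job at time $0$ and a heaviest pending job afterwards. They are optimal on $\J_1$, where $\eta=1$. So in both parts the algorithm must process the job of weight $\epsilon$ at time $0$.

On $\J_3$ the advice earns $\epsilon+2b$, the optimum is $1+2b$, and
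\begin{equation}\label{eq:lb}
\eta\le\max\{(1+x)/b,\ 1+1/(2b)\}.
\end{equation}
If the algorithm does not process the job of weight $b$ at time $1$, it earns at most $\epsilon+x+b$ on $\J_3$. If it does, its ratio on $\J_2$ is $(1+x+b)/(\epsilon+b)$. The two instances agree up to time $1$.

For (a) we may assume $\rho\le2$. Take $x=1/(\rho-1)$ and $b=x+\epsilon$. Then \eqref{eq:lb} gives $\eta\le\rho$, so the algorithm must process the job of weight $b$ at time $1$ with probability one. Its ratio on $\J_2$ tends to $\rho+1$ as $\epsilon\to0$.

For (b), we have $\rho^2+\rho<4$, so we can choose $b$ with
\[
\max\Big\{\frac2\rho,\ \frac1{2(\rho-1)}\Big\}<b<\frac{\rho+1}{(\rho+2)(\rho-1)}.
\]
Put $x=\rho b-1$. Then $1<x<b$, \eqref{eq:lb} gives $\eta\le\rho$, and $1+2b>\rho(x+b)$. For small $\epsilon$ the algorithm is again forced to process the job of weight $b$, and its ratio on $\J_2$ tends to $\rho+1$.
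\end{proof}

\section{Robustness below 2}\label{sec:trade}
Fix $0<\alpha\le1/200$ and put
\[
\delta=\frac{2\alpha}{1+\alpha}<\frac1{100},\qquad\lambda=1-\delta,\qquad R=1+\lambda=\frac2{1+\alpha}.
\]

\subsection{Description of the algorithm}
The algorithm computes offline the schedule for $\pJ$ given by Lemma~\ref{lem:safe}. It follows this schedule until the first time $\tau$ at which the arrivals differ from the predicted ones. From slot $\tau$ on it runs \Leap.

\Leap\ keeps a \emph{pool} $U$, initially the pending jobs. It may raise the weight and shorten the deadline recorded for a pool job, and it makes all decisions with the recorded values.

\begin{algorithm}[H]
\caption{\Leap, slot $t$}
\begin{algorithmic}[1]
\STATE remove expired jobs from $U$; add the arrivals and $T+2$ dummy jobs of weight $0$ and deadline $T$
\STATE for $j\in U$ let $u_j=V_{t+1}(U)-V_{t+1}(U-j)$, \ $s_j=w_j-u_j$, \ $\sigma_j=s_j+u_j/5$
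\STATE choose $p\in U$ maximizing $\sigma_p$
\IF{$u_p>0$}
\STATE let $\Pi$ be a heaviest base of $U$ in $M_{t+1}$, and $q$ a heaviest job of $U\setminus\Pi$ not spanned by $\Pi-p$
\STATE set $d_q\gets\min\{d_p,d_q\}$ and $w_q\gets\sigma_p$
\ENDIF
\STATE process $p$ (idle if it is a dummy) and remove it from $U$
\end{algorithmic}
\end{algorithm}

In Line 5 we have $p\in\Pi$, and the dummies ensure that $q$ exists. By matroid exchange, $\Pi-p+q$ is a heaviest base avoiding $p$. So $w_q=s_p$ before the update.

\subsection{Analysis of the algorithm}
The analysis consists of two lemmas, proved in Appendices~\ref{app:leap} and~\ref{app:safe}. In the first, $P$ stands for pending jobs that the optimum has already processed. The claims stand for parts of jobs that the algorithm has processed and the optimum still holds.

\begin{lemma}\label{lem:leap}
Start \Leap\ at time $\tau$ with pending set $\bar U_\tau$, and let $F$ be the true weight it earns. Let $P\subseteq\bar U_\tau$ be $\tau$-feasible. Let $Q$ be a schedule in $[\tau,T]$ whose jobs lie in $\bar U_\tau\setminus P$ or are released from $\tau$ on. Place nonnegative amounts, called \emph{claims}, on distinct slots of $[\tau,T]$ unused by $Q$. Suppose that each claim has a \emph{guard} $h\in\bar U_\tau$ whose deadline is at least the slot of the claim, and that the claims guarded by any $h$ sum to at most $w_h/5$. Then
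\[
RF\ge\lambda W(P)+W(Q)+(\text{sum of the claims}).
\]
\end{lemma}

Call a schedule for $\pJ$ \emph{safe at $\tau$} if following it before $\tau$ and running \Leap\ from $\tau$ on has ratio at most $R$ on every $\J$ with $\J_{\le\tau-1}=\pJ_{\le\tau-1}$.

\begin{lemma}\label{lem:safe}
For every $\pJ$ one can construct a schedule of weight at least $(1-\delta/2)f(\pJ)$ that is safe at every $\tau$.
\end{lemma}

\begin{theorem}\label{thm:trade}
For $0\le\alpha\le1/200$, the optimal robustness of a deterministic $(1+\alpha)$-consistent algorithm is exactly $2/(1+\alpha)$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lsw}, and the upper bound for $\alpha=0$ is Theorem~\ref{thm:main}. For $\alpha>0$ use Lemma~\ref{lem:safe}. If $\J=\pJ$, the ratio is at most $1/(1-\delta/2)=1+\alpha\le R$. Otherwise the algorithm switches at some $\tau$, and safety bounds the ratio by $R$.
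\end{proof}

\section{Summary and open problems}
Perfect consistency is compatible with robustness $2$, which is optimal, and the trade-off is exactly $2/(1+\alpha)$ for small $\alpha$. The predicted choices can also be matched on every instance with robustness $3$.

The trade-off for larger $\alpha$ remains open. We did not optimize the constant $1/200$, but the formula must fail eventually, since deterministic robustness is at least $\phi$. It is also open whether a single algorithm can be $1$-consistent, $2$-robust and smooth in the error.

\appendix
\section{Proof of Lemma~\ref{lem:leap}}\label{app:leap}
We maintain a set $A$ of unmodified pool jobs that $Q$ has yet to process, and a set of open claims. Jobs of $Q$ enter $A$ at the start or on arrival. A job may later be \emph{converted}: it leaves $A$, and a claim is opened at its slot in $Q$. Thus each slot carries at most one job of $A$ or one claim.

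A claim of amount $c$ at slot $d$ is \emph{backed at time $t$} if $U[c]$ contains a $t$-block ending at $d$ or later. Our invariant is that every open claim is backed or still has its original, unmodified guard in the pool.

Let $F'$ be the recorded weight processed so far minus all weight increases made so far. Then $F'$ is at most the true weight earned. Put $X=U\setminus A$ and
\[
\Psi=RF'+\lambda V_t(X)+W(A)+(\text{sum of open claims})-W(\text{released jobs of }Q).
\]
Initially $\Psi$ is at least $\lambda W(P)$ plus the sum of the claims. At the end, $\Psi\le RF-W(Q)$. Arrivals and dummies preserve the invariant and do not decrease $\Psi$. It remains to prove the same for the step in slot $t$.

\paragraph{Preparations.} Write $u=u_p$, $s=s_p$ and $\sigma=\sigma_p=s+u/5$. Spans and circuits refer to $M_{t+1}$. Every $t$-block contains a circuit, and a lightest job $j$ of that circuit has $u_j=0$ and $\sigma_j=w_j$. Hence $m_t(U)\le\sigma$, and every backed claim has amount at most $\sigma$.

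If $u=0$, let $\Pi$ be a heaviest base avoiding $p$, and put $q=p$. In both cases $w_q=s$. Let $C$ be the circuit in $\Pi+q$. It contains $p$ and $q$. Every $g\in C$ has $w_g\ge s$, by the optimality of $\Pi$. It also has $s_g\ge s$, because $\Pi+q-g$ is a base. Since $w_g=5\sigma_g-4s_g$, we obtain
\begin{equation}\label{eq:circuit}
s\le w_g\le s+u\qquad(g\in C).
\end{equation}
Every conversion below opens a claim of amount $s$.

\paragraph{Change in the potential.} Processing $p$ adds $R(s+u)$ to $\Psi$. We split the remaining changes into five operations and bound the decrease caused by each.
\begin{enumerate}
\item \emph{Replace $V_t$ by $V_{t+1}$.} This costs $\lambda m_t(X)\le\lambda\sigma$.

\item \emph{Close slot $t$.} A backed claim there is at most $\sigma$. A claim guarded by $h$ is at most $w_h/5\le\sigma_h\le\sigma$. If the slot carries $j\in A$, then $j$ moves to $X$, and $V_{t+1}(X)$ grows by at least $u_j$ by submodularity. The cost is then at most $s_j+\delta u_j\le\sigma$. So in all cases the cost is at most $\sigma$.

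\item \emph{Convert $p$ and $q$ if they are in $A$, and cap the claims they guard at $s$.} For $q$ this is free, since $w_q=s$. Converting $p$ costs at most $u-\lambda u=\delta u$. Capping its claims costs at most $\max\{0,w_p/5-s\}\le u/5$.

\item \emph{Lower the weight of $p$ to $s$, and delete whichever of $p,q$ has the later deadline.} Call the deleted job $k$, breaking ties arbitrarily. The lowering costs at most $\lambda u$. Let $I$ be a heaviest independent subset of $X$ after the lowering. If $k\notin I$, the deletion is free. Otherwise $C-k$ spans $k$ and $I-k$ does not, so some $g\in C-k$ is not spanned by $I-k$. Use $I-k+g$, and convert $g$ if it is in $A$. By \eqref{eq:circuit}, this costs at most $\delta(w_g-s)\le\delta u$.

\item \emph{If $u>0$, raise the weight of the survivor of $p,q$ from $s$ to $\sigma$.} The survivor now equals the updated $q$, so the pool is that of the algorithm. The term $RF'$ drops by $Ru/5$. By the choice of $q$, the set $\Pi-p$ spans every other pool job heavier than $s$, and it does not span the survivor. So the rank of $X[\theta]$ grows by one for all $\theta\in(s,\sigma]$, and $V_{t+1}(X)$ grows by $u/5$. The net cost is $u/5$.
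\end{enumerate}
The total cost is at most $R\sigma+(1+\delta+2/5)u$. This is at most $R(s+u)$ whenever $7+5\delta\le4R$, that is, for $\delta\le1/9$.

\paragraph{The invariant.} A claim opened or capped above has amount at most $s$. Its slot is later than $t$ and no later than the deadline of some job of $C$. By the counting condition, $C-k$ is then a $(t+1)$-block ending at the largest deadline in $C$. Its weights are at least $s$, so these claims are backed.

Now consider a claim of amount $c\le\sigma$ at slot $d>t$ that was backed at time $t$. Removing an earliest-deadline job from its block leaves a $(t+1)$-block. Since $\Pi[c]$ spans $U[c]$, Lemma~\ref{lem:block}(a) gives a $(t+1)$-block $Y\subseteq\Pi[c]$ ending at $d$ or later. If $p\notin Y$, the step leaves $Y$ intact. If $p\in Y$, then $u>0$, and we replace $p$ by the survivor. The survivor is not spanned by $\Pi-p$, has deadline at most $d_p$, and has weight $\sigma\ge c$. So the claim remains backed. All other claims keep their guards. \qed

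\section{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
Let $\hat W=f(\pJ)$ and $D=\delta\hat W$. If $\hat W=0$, the empty schedule is safe by Lemma~\ref{lem:leap}, so assume $\hat W>0$. The \emph{loss} of a schedule is $\hat W$ minus its weight. We must keep the loss at most $D/2$.

By duality for bipartite matching, there are values $y_j\ge0$ and \emph{prices} $\pi_t\ge0$, with total sum $\hat W$, such that $v_j:=w_j-y_j\le\pi_t$ for every $t$ in the window of $j$. For any optimal schedule, complementary slackness gives $v_j=\pi_t$ if $j$ is processed at $t$, $y_j=0$ if $j$ is not processed, and $\pi_t=0$ if $t$ is idle. In particular, $0\le v_j\le w_j$. For a set of jobs, $y(\cdot)$ and $v(\cdot)$ denote sums.

\subsection{A certificate of safety}
Fix a schedule $S'$ for $\pJ$ with loss $L$, a time $\tau$, an instance $\J$ that agrees with $\pJ$ before $\tau$, and an optimal schedule $O$ for $\J$. Let $a_t$ and $o_t$ be the jobs of $S'$ and $O$ in slot $t$. All quantities attached to a missing job are $0$. Let $X=S'^{(<\tau)}$. Split $O^{(<\tau)}\setminus X$ into the set $P$ of jobs that $S'$ processes later and the set $N$ of jobs that it never processes.

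We may \emph{mark} a set $M\subseteq X$, giving each $j\in M$ an amount $g_j\in[0,w_j]$. If $g_j>0$ and $d_j\ge\tau$, then $j$ needs a guard: a job outside $X$, released before $\tau$, with deadline at least $d_j$. The amounts guarded by a job $h$ must sum to at most $w_h/5$. The marks may depend on $\tau$ and $O$. For $j\in M$ and $t<\tau$, define
\begin{align*}
c_j&=\begin{cases}w_j&\text{if }j\in O^{(<\tau)},\\ y_j+g_j&\text{otherwise,}\end{cases}\\
z_t&=\pi_t+y_{a_t}\mathbf 1[a_t\notin M]-v_{o_t}\mathbf 1[o_t\in N\cup M],\\
n_t&=\delta\big(w_{a_t}+w_{o_t}\mathbf 1[o_t\in P]\big).
\end{align*}
Note that $c_j\ge\max\{y_j,g_j\}$ and $z_t\ge0$.

\begin{lemma}\label{lem:cert}
Following $S'$ before $\tau$ and \Leap\ afterwards has ratio at most $R$ on $\J$ if either of the following holds:
\begin{align}
\sum_{j\in M}c_j+\sum_{t<\tau}(z_t-n_t)&\ge L,\label{eq:S1}\\
\sum_{j\in M}c_j+\sum_{t<\tau}z_t&\ge L+D.\label{eq:S2}
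\end{align}
\end{lemma}
\begin{proof}
We have $\sum_{t<\tau} n_t=\delta(W(X)+W(P))\le D$, so \eqref{eq:S2} implies \eqref{eq:S1}. Apply Lemma~\ref{lem:leap} with $P$, with $Q=O^{(\ge\tau)}\setminus X$, and with a claim $g_j$ at the $O$-slot of each $j\in M\cap O^{(\ge\tau)}$ that has $g_j>0$. Since $W(O)=W(O\cap X)+W(P)+W(N)+W(Q)$, we get
\begin{align*}
R(W(X)+F)-W(O)&\ge W(X)-W(N)+W(X\setminus O)+g(M\cap O^{(\ge\tau)})-\sum_{t<\tau}n_t\\
&\ge W(X)-W(N)+g(M\setminus O^{(<\tau)})-\sum_{t<\tau}n_t.
\end{align*}
Dual feasibility gives $W(S'^{(\ge\tau)})\le\sum_{t\ge\tau}\pi_t+y(S'^{(\ge\tau)})$. The sets $X$, $N$ and $S'^{(\ge\tau)}$ are disjoint subsets of $\pJ$, and $W(S')=\hat W-L$. Hence
\[
W(X)-W(N)\ge\sum_{t<\tau}\pi_t+y(X)-v(N)-L=\sum_{t<\tau}z_t+y(M)+v(M\cap O^{(<\tau)})-L.
\]
Together, these bound $R(W(X)+F)-W(O)$ from below by the left side of \eqref{eq:S1} minus $L$.
\end{proof}

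Call a marked job \emph{decisive} if $\max\{y_j,g_j\}\ge3D/2$. When $L\le D/2$, one decisive job gives \eqref{eq:S2}.

We will edit a schedule from left to right. Safety at $\tau$ depends only on the slots before $\tau$. So we may certify it using the schedule and the loss as they stand before any edit at a slot $t\ge\tau$.

\subsection{The starting schedule and the first phase}
Call a job \emph{big} if its weight is at least $10D$. Let $H$ be a big job with the earliest release time, and let $r$ be that time. If there is no big job, put $r=T+1$.

If $H$ exists, we choose the dual as follows. Consider an auxiliary job $\zeta$ with window $\{r\}$, whose weight is the least loss of a schedule that leaves $r$ idle. The optimum of $\pJ+\zeta$ is $\hat W$, and it is attained both with and without $\zeta$. So an optimal dual for $\pJ+\zeta$ has $y_\zeta=0$ and $\pi_r=w_\zeta$, and is also optimal for $\pJ$. We use this dual.

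If $H$ exists and $\pi_r\le D/3$, we temporarily add $\zeta$ to the instance and let $S$ be an optimal schedule containing it. This does not affect the meaning of safety at $\tau\le r$. Otherwise $S$ is any optimal schedule for $\pJ$. In both cases we order the jobs of $S$ by the earliest-deadline-first rule.

A job is \emph{touched} once it takes part in an edit. It is \emph{fresh} if it is untouched and not in $S$. Each edit has a \emph{size}, and $E$ denotes the total size so far. The first phase handles the slots $t=0,1,\dots$ as long as $t<r$ and $E<6D$.

Let $x$ be the job currently in slot $t$, if any. It is the job of $S$ in that slot. Put $\xi_t=\pi_t+y_x$, which equals $w_x$ when $x$ exists. Let $h$ be a heaviest job that is released by $t$ and currently scheduled after $t$, if any. Apply the first rule that fits.
\begin{itemize}
\item \emph{Rush.} If $\delta w_h>\lambda\xi_t$, move $h$ to slot $t$, leave its old slot idle, and drop $x$. Mark $h$ with amount $0$. The size is $w_h$.
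\item \emph{Swap.} If $x$ exists and some fresh $e$ with $t$ in its window has $w_e>\lambda w_x$, put in slot $t$ whichever of $x,e$ has the earlier deadline (either, in case of a tie). Mark it with amount $w_e/5$. The other job is its guard and is never scheduled. This is valid because $w_e\le\pi_t\le w_x$. The size is $w_x$.
\item \emph{Keep.} Otherwise leave the slot unchanged.
\end{itemize}
An edit touches at most two jobs, each of weight at most its size. It increases the loss by at most $\delta/\lambda<1/99$ times its size. Its marked job has $c_j$ at least $0.19$ times its size: for a rush $y_h\ge w_h-\pi_t\ge\frac{98}{99}w_h$, and for a swap $w_e/5\ge\lambda w_x/5$. Writing $L_0$ for the loss and $M_0$ for the marks made so far in this phase, we have
\begin{equation}\label{eq:cushion}
L_0\le E/99,\qquad\sum_{j\in M_0}c_j\ge0.19E\ge3L_0.
\end{equation}

Take $M=M_0$ and any $\tau$ beyond the slots handled so far. We bound $z_t-n_t$ in each handled slot.
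\begin{itemize}
\item In a rush slot, $z_t-n_t\ge-2\delta w_h$.
\item In a swap slot, $z_t-n_t\ge-\delta w_x$. Indeed, if $o_t\in P$, then $z_t=\pi_t\ge w_e>\lambda w_x\ge\delta w_{o_t}$, since there was no rush.
\item In a kept slot with $o_t\notin N\cup M$, we have $z_t=\xi_t$. Also $n_t\le\delta\xi_t+\lambda\xi_t=\xi_t$, since there was no rush.
\item In a kept slot with $o_t\in N$ untouched, $z_t\ge n_t$. Either the slot is idle and $n_t=0$, or $w_{o_t}\le\lambda\xi_t$ since there was no swap.
\item In any other kept slot, $o_t$ is touched, and $z_t-n_t\ge\lambda\xi_t-v_{o_t}\ge-\delta w_{o_t}$.
\end{itemize}
Each touched job occurs as $o_t$ at most once. So the negative terms total at most $4\delta E\le0.04E$, and
\begin{equation}\label{eq:balance}
\sum_{j\in M_0}c_j+\sum_{t\text{ handled}}(z_t-n_t)\ge0.15E\ge3L_0.
\end{equation}
By \eqref{eq:S1}, the schedule is safe at $\tau$ whenever all slots before $\tau$ were handled in this phase. If the phase ends with $E\ge6D$, then $0.19E-E/99\ge D$, so \eqref{eq:S2} holds at all later times for the schedule as it then stands.

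No big job is released before $r$, so every size is below $10D$. Hence $E<16D$ and $L_0<D/6$. If there is no big job, we are done.

If $\pi_r\le D/3$, then $y_H\ge w_H-\pi_r>9D$, so $H$ is in $S$. Move $H$ to slot $r$ and discard $\zeta$. The loss is at most $D/6+D/3=D/2$, and $H$ is decisive at every $\tau>r$, so we are done. If $\pi_r>D/3$ and $E\ge6D$, we are done with no further edit.

\subsection{The second phase}
It remains to treat $\pi_r>D/3$ and $E<6D$. All slots before $r$ have been handled, and safety holds for $\tau\le r$. We have $L_0<0.07D$, and every touched job weighs less than $6D$. Let $B=D/2-L_0$ be the loss we can still afford. By \eqref{eq:cushion},
\begin{equation}\label{eq:2B}
\sum_{j\in M_0}c_j+2B\ge L_0+D.
\end{equation}
A first-phase rush at $t$ has $\pi_t<w_h/99<D/3$, and the slot it vacates has price $v_h\le\pi_t$. So every slot of price above $D/3$ holds its job from $S$ or was the site of a swap. In particular, slot $r$ holds its job from $S$, which we call $x$.

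\paragraph{Case 1: $y_H\ge3D/2$.} Here $H$ is in $S$, and it is decisive once it has been processed. For $t=r$ and then $t=r+1$, if $H$ is scheduled after $t$ and slot $t$ holds weight at most $B$, rush $H$ to $t$. The loss stays at most $D/2$.

We need only consider $\tau>r$ such that $H$ is not processed before $\tau$. Then the relevant loss is $L_0$, and $w_x>B$. Also $d_x\le d_H$ by the ordering of $S$. The job $H$ can guard a total of $2D$, and it guards all new marks below.
\begin{enumerate}
\item[(a)] \emph{$\tau\ge r+2$.} The job in slot $r+1$ also has weight above $B$ and deadline at most $d_H$. Mark it and $x$ with amount $B$ each, in addition to $M_0$. Then \eqref{eq:2B} gives \eqref{eq:S2}.

\item[(b)] \emph{$\tau=r+1$ and $o_r\notin P$.} In addition to $M_0$, mark $x$ with amount $2\delta w_x\le2D$. Counting $x$ as touched lowers the bound \eqref{eq:balance} by at most $\delta w_x$. Moreover $n_r=\delta w_x$. The term $c_x$ pays for both, so \eqref{eq:S1} holds.

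\item[(c)] \emph{$\tau=r+1$, $o_r\in P$ and $r_x=r$.} Then $x\notin O^{(<\tau)}$. In addition to $M_0$, mark $x$ with amount $B$. We get $c_x+z_r=y_x+B+\pi_r=w_x+B>2B$. So \eqref{eq:2B} gives \eqref{eq:S2}.

\item[(d)] \emph{$\tau=r+1$, $o_r\in P$ and $r_x<r$.} Then $\pi_{r-1}\ge v_x=\pi_r>D/3$. The job of $S$ in slot $r-1$ has weight above $D/3$ and, by the ordering of $S$, deadline at most $d_x$. Whether or not that slot was swapped, $a_{r-1}$ has weight at least $\lambda D/3\ge0.33D$ and deadline at most $d_H$. Mark only $x$ and $a_{r-1}$, with amounts $B$ and $0.33D$. Since $z_r=\pi_r$, the left side of \eqref{eq:S2} is at least $B+0.66D=1.16D-L_0\ge D+L_0$.
\end{enumerate}

\paragraph{Case 2: $y_H<3D/2$.} Now $w_x\ge\pi_r\ge w_H-y_H>8.5D$. If $d_x=r$, then at every $\tau>r$ we can mark $x$ with amount $w_x$ and no guard, and $x$ is decisive.

So assume $d_x>r$. Then $\pi_{r+1}\ge v_x=\pi_r$, and slot $r+1$ holds its job $x'$ from $S$, of weight above $8.5D$. For $t\in\{r,r+1\}$, let $e_t$ be a heaviest fresh job with $t$ in its window, if any. Let $\Gamma_t$ be the weight in slot $t$ minus $w_{e_t}$.

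If $\Gamma_t\le B$, we can perform the swap operation with $e_t$ in slot $t$. One such swap keeps the loss at most $D/2$. Its mark has amount $w_{e_t}/5>8D/5$, so it is decisive at every $\tau>t$.
\begin{enumerate}
\item[(a)] \emph{$\Gamma_r\le B$.} Swap in slot $r$.

\item[(b)] \emph{$\Gamma_r>B$ and $\Gamma_r+L_0\ge\delta w_x$.} Keep slot $r$. Swap in slot $r+1$ if $\Gamma_{r+1}\le B$, and keep it otherwise. For each $\tau>r$ not covered by that swap, take $M=M_0$ and consider the slots $t\in\{r,r+1\}$ before $\tau$.

If $o_t$ is not a fresh job for one of them, then $z_t\ge8.5D-6D$, and \eqref{eq:S2} holds. Otherwise $z_t\ge\Gamma_t$ for each of them. For $\tau=r+1$ we then have $z_r-n_r\ge\Gamma_r-\delta w_x\ge-L_0$, so \eqref{eq:balance} gives \eqref{eq:S1}. For $\tau\ge r+2$ we have $z_r+z_{r+1}>2B$, so \eqref{eq:2B} gives \eqref{eq:S2}.

\item[(c)] \emph{$\Gamma_r>B$ and $\Gamma_r+L_0<\delta w_x$.} Then $D/2<\delta w_x$, so $w_x>\hat W/2>w_{x'}$. The job $e=e_r$ exists and has $w_e>\lambda w_x+L_0>\hat W/3$. Every slot in the window of $e$ or of $x$ has price at least $w_e$. The prices sum to at most $\hat W$, so both windows lie within $\{r,r+1\}$.

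Put $e$ in slot $r$ and $x$ in slot $r+1$, and drop $x'$. The loss becomes
\[
L_0+w_{x'}-w_e<w_{x'}-\lambda w_x\le\delta w_{x'}\le D/2.
\]
Mark only $e$, with amount $w_e/5>\hat W/15>3D/2$. At $\tau=r+1$ its guard is $x$, and at later times it needs none. So $e$ is decisive at every $\tau>r$.
\end{enumerate}
In every case the final schedule has loss at most $D/2$ and is safe at every $\tau$. \qed

\end{document}
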